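# ON THE APPROXIMATE SOLVABILITY OF UNIFORMLY CONTINUOUS MONOTONE EQUATIONS IN NONREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a Banach space with dual $Y$, and let $f:X\to Y$ be monotone, so that $\langle x-x',f(x)-f(x')\rangle\ge0$ for all $x,x'$. Minty [14] sought an intermediate-value theorem for the equation $f(x)=u$, one that would do for monotone maps what the variational method does for gradients. He obtained it for smooth reflexive spaces.

Without reflexivity, exact solutions may fail to exist even for gradients. The variational theory survives in approximate form, however: the range of a subdifferential has convex closure, and is dense in the coercive case. Gossez [9] extended these conclusions to the operators of *type* (D), and later showed that they can fail on $\ell^1$ [10]. Maximal monotone operators not of type (D) exist on every space containing $c_0$, $\ell^1$ or the James space [2], [7]. Recent examples show that the sum theorem, and the convexity of the closure of the domain, can also fail [21], [4].

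The positive results in the literature known to me rest on a potential, on compactness, or on linearity. The closest is due to Bauschke and Borwein [1], who treat continuous linear operators. For these they show that a complemented copy of $\ell^1$ is the only obstruction in a Banach lattice.

This paper concerns the class $\mathcal U(X)$ of all monotone maps $f:X\to Y$ that are defined everywhere and uniformly continuous on bounded sets. Call a bounded sequence $(y_n)$ *slow* if
$$\sup_{a_1<b_1<\dots<a_k<b_k}\Big\|\sum_{i=1}^k(y_{b_i}-y_{a_i})\Big\|=o(k)\qquad(k\to\infty).\tag{1}$$
The main theorem (Theorem 3) applies to every Banach space, and to the maps in $\mathcal U(X)$ that obey a growth condition (G). Bounded maps, coercive maps and gradients all obey it. The theorem says that *all these maps have ranges with convex closure if and only if every slow sequence in $Y$ converges weakly*. The same condition decides whether they are all of type (D), whether their variational inequalities are approximately solvable, and whether they carry bounded sets to relatively weakly compact sets.

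Theorem 4 removes (G) in two classes of spaces, one being the spaces whose dual has Pełczyński's property $(V^*)$. Thus all these conclusions hold for every $f\in\mathcal U(X)$ when $X$ is $C(K)$, $L^\infty$, $H^\infty$ or any C\*-algebra. In a Banach lattice they hold exactly when there is no complemented copy of $\ell^1$. I do not know whether (G) can be removed in every space satisfying the condition on slow sequences.

The answer cannot be read off from the linear theory. There are spaces on which every bounded linear operator $X\to Y$ is compact, while a Hölder continuous monotone map has a range with nonconvex closure. Nor can uniform continuity be weakened to continuity.

The starting point is the set used in [14], the part of the graph on which $\langle x,y\rangle$ is bounded above. Uniform continuity forces this part to contain large multiples of certain averages. Monotonicity then makes $f$ nearly affine when tested against those averages.

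**2. Preliminaries.** Scalars are real. A complex space is treated by restricting scalars and taking real parts of the pairing. We write $\langle\xi,y\rangle$ for the pairing of $X^{**}\supset X$ with $Y$, and $B_R$ for the closed ball of radius $R$ about $0$ in $X$. A map $f\in\mathcal U(X)$ is bounded on each $B_R$, and its modulus of continuity there is denoted by $\omega_R$. We call $f$ *weakly compact* if every $f(B_R)$ is relatively weakly compact.

The growth condition is the following.

(G) *For each $\eta>0$ there is a constant $c$ such that $\|f(x)\|\le c+\eta\|x\|$ whenever $\langle x,f(x)-f(0)\rangle\le1$.*

It is unaffected by adding a constant to $f$, and it holds if $\|f(x)\|=o(\|x\|)$ at infinity. It holds if $f$ is coercive, that is, if $\langle x,f(x)\rangle/\|x\|\to\infty$, because it then concerns a bounded set. It also holds for gradients of convex functions: when $f(0)=0$ these satisfy $\langle z,f(x)\rangle\le\langle x,f(x)\rangle+\langle z,f(z)\rangle$. It fails for a nonzero skew linear operator.

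A pair $(\xi,u)\in X^{**}\times Y$ is *related* to a set $E\subset X\times Y$ if $\langle x-\xi,y-u\rangle\ge0$ for all $(x,y)\in E$. A maximal monotone set $E$ is of *type* (D) if every related pair is the limit of a bounded net in $E$, for the weak\* topology in the first factor and the norm in the second. We use two published facts.

(D1) Subdifferentials of proper lower semicontinuous convex functions are of type (D). The range of an operator of type (D) has convex closure, and is dense if the operator is coercive ([9]; see [17, §3]).

(D2) The sum of two operators of type (D), one of them everywhere defined, is maximal monotone of type (D) ([12], [20], combined with [13]).

Let $\tau$ be the topology on $X^{**}$ of uniform convergence on weakly compact subsets of $Y$. By the Mackey–Arens theorem, a convex set has the same closure for $\tau$ as for the weak\* topology. The classical theorems on sequences in Banach spaces used below can be found in [8].

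A slow sequence is weakly Cauchy. Indeed, if a functional had two cluster values along it, we could choose the $a_i$ and $b_i$ so as to contradict (1).

For $x_1,\dots,x_n\in X$ and $\sigma\in\{-1,1\}^n$, put
$$v_\sigma=\frac1n\sum_{i=1}^n\sigma_ix_i .$$
Call a bounded set $K\subset Y$ *thin* if for each $\eta>0$ there is an $n$ with this property: for any $x_1,\dots,x_n\in B_1$, some $\sigma$ satisfies $\sup_{y\in K}|\langle v_\sigma,y\rangle|\le\eta$. This is a version, for sets, of the familiar notion of B-convexity.

The first lemma is a standard form of Lemma 2 of [14]. The second follows arguments of Brunel and Sucheston [6] and Beauzamy [3].

LEMMA 1. *If $\{(x_i,y_i)\}$ is a finite monotone set, then some $x$ in the convex hull of the $x_i$ satisfies $\langle x_i-x,y_i\rangle\ge0$ for all $i$.*

*Proof.* The matrix $a_{ij}=\langle x_i-x_j,y_i\rangle$ satisfies $a_{ij}+a_{ji}\ge0$. Hence $\sum\lambda_i\lambda_ja_{ij}\ge0$ for every probability vector $\lambda$. The minimax theorem gives a probability vector $\mu$ with $\sum_ja_{ij}\mu_j\ge0$ for all $i$. Take $x=\sum\mu_jx_j$. ∎

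LEMMA 2. *Every sequence in a thin set $K$ has a slow subsequence.*

*Proof.* By [6] we may pass to a subsequence $(y_n)$ for which
$$N\Big(\sum_{i\le k} a_ie_i\Big)=\lim_{\substack{n_1<\dots<n_k\\ n_1\to\infty}}\Big\|\sum_{i\le k}a_iy_{n_i}\Big\|$$
exists for all $k$ and all scalars $a_i$. Here the $e_i$ are the unit vectors in the space of finitely supported sequences. The seminorm $N$ is unchanged when the indices are moved by a strictly increasing map. Put
$$d_i=e_{2i}-e_{2i-1},\qquad\theta=\inf_k\frac{N(d_1+\dots+d_k)}k .$$

Suppose that $\theta>0$. Deleting a term from $\sum a_id_i$ does not increase $N$. To see this, move the other terms apart, insert the given term as $a_j(e_{p+1}-e_p)$ for $m$ consecutive values of $p$, and average. The inserted terms telescope, and their average tends to zero as $m\to\infty$.

Next let all $a_i\ge0$. The sum of the shifts $\sum_ia_id_{i+l}$, $0\le l<m$, differs from $(\sum a_i)(d_1+\dots+d_m)$ by a vector whose seminorm is bounded independently of $m$. Hence $N(\sum a_id_i)\ge\theta\sum a_i$. For arbitrary coefficients, delete the terms of one sign to obtain
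$$N\Big(\sum a_id_i\Big)\ge\frac\theta2\sum|a_i| .$$

Consequently, for each $n$ there are $2^n$ vectors $z_\sigma\in K-K$, indexed by $\{-1,1\}^n$, such that $\|\sum a_\sigma z_\sigma\|\ge\frac\theta3\sum|a_\sigma|$ for all scalars $a_\sigma$. Helly's theorem on finite systems of linear equations gives $x_1,\dots,x_n\in B_1$ with $\langle x_i,z_\sigma\rangle=\theta\sigma_i/4$. Then $\langle v_\sigma,z_\sigma\rangle=\theta/4$ for every $\sigma$. This contradicts the thinness of $K$.

Thus $\theta=0$. Given $\eta>0$, there are $k_0$ and $n_0$ such that every sum in (1) with $k_0$ pairs, all beyond $n_0$, has norm at most $\eta k_0$. Splitting an arbitrary sum into such groups bounds its norm by $\eta k+2(n_0+k_0)\sup_n\|y_n\|$. ∎

**3. Structure-theorems.** The two theorems of this section hold in every Banach space. The failure of $f$ to be affine on $B_R$ is recorded by the bounded set
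$$\Delta_R=\Big\{f\Big(\sum\lambda_iz_i\Big)-\sum\lambda_if(z_i):\ z_i\in B_R,\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\},$$
where the sums are finite.

THEOREM 1. *Let $f\in\mathcal U(X)$, $f(0)=0$ and $R>0$. Then $\Delta_R$ is thin. If $f$ satisfies* (G), *then $f(B_R)$ is thin.*

*Proof.* Fix $t\ge1$, and choose $n$ so that $2t\,\omega_t(t/n)\le1$. Let $x_1,\dots,x_n\in B_1$, and let $\mathbb E$ denote the average over $\sigma$. The point $tv_\sigma-t\sigma_ix_i/n$ lies in $B_t$ and does not depend on $\sigma_i$. Therefore
$$\mathbb E\langle tv_\sigma,f(tv_\sigma)\rangle=\frac tn\sum_i\mathbb E\big\langle\sigma_ix_i,\ f(tv_\sigma)-f(tv_\sigma-t\sigma_ix_i/n)\big\rangle\le\frac12 .$$
The same holds with $-\sigma$ in place of $\sigma$, and the quantities averaged on the left are nonnegative. So some $v=v_\sigma$ satisfies both inequalities
$$\langle\pm tv,f(\pm tv)\rangle\le1.\tag{2}$$

Put
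$$w_\pm=\frac{f(\pm tv)}t,\qquad\delta=\frac1t\Big(1+\sup_{x\in B_R}\langle x,f(x)\rangle\Big).$$
Monotonicity between $\pm tv$ and $x\in B_R$, together with (2), gives
$$\pm\langle v,f(x)\rangle+\langle x,w_\pm\rangle\le\delta .$$
Adding these inequalities, and replacing $x$ by $-x$, we find $|\langle x,w_++w_-\rangle|\le2\delta$ on $B_R$. It follows that
$$-3\delta\le\langle v,f(x)\rangle+\langle x,w_+\rangle\le\delta\qquad(x\in B_R).\tag{3}$$
Since $\langle x,w_+\rangle$ is linear in $x$, we have $|\langle v,d\rangle|\le4\delta$ for all $d\in\Delta_R$. As $t$ is arbitrary, $\Delta_R$ is thin.

If (G) holds, then (2) gives $\|w_+\|\le c/t+\eta$. By (3),
$$|\langle v,f(x)\rangle|\le3\delta+R(c/t+\eta)\qquad(x\in B_R).$$
Choose first $\eta$ small and then $t$ large. ∎

THEOREM 2. *A weakly compact map $f\in\mathcal U(X)$ extends to a monotone map $\tilde f:X^{**}\to Y$ which, on bounded sets, is uniformly continuous from $\tau$ to the norm. The pairs related to the graph of $f$ are exactly the pairs $(\xi,\tilde f(\xi))$, and $f$ is of type* (D).

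*Proof.* The seminorm $p(\xi)=\sup\{|\langle\xi,y\rangle|:y\in f(B_{R+1})\}$ is $\tau$-continuous. For $x,x'\in B_R$, $z\in B_1$ and $0<s\le1$,
$$0\le\langle x+sz-x',f(x+sz)-f(x')\rangle\le s\langle z,f(x+sz)-f(x')\rangle+2p(x-x').$$
Taking the supremum over $z$ gives
$$\|f(x)-f(x')\|\le\omega_{R+1}(s)+\frac{2p(x-x')}s .$$
Thus $f$ is uniformly $\tau$-continuous on $B_R$. By Goldstine's theorem $B_R$ is $\tau$-dense in the corresponding ball of $X^{**}$, so $f$ extends to that ball by continuity. The extensions for different $R$ agree.

Each $(\xi,\tilde f(\xi))$ is now the weak\* $\times$ norm limit of a bounded net in the graph of $f$, and the pairing passes to the limit along such nets. Hence $\tilde f$ is monotone, and a pair $(\xi,u)$ related to the graph of $f$ satisfies $\langle\zeta-\xi,\tilde f(\zeta)-u\rangle\ge0$ for all $\zeta\in X^{**}$. Put $\zeta=\xi+sz$, divide by $s$, and let $s\downarrow0$. This gives $u=\tilde f(\xi)$. Maximality and type (D) follow. ∎

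**4. Main theorem.** The necessity of the condition on slow sequences comes from the next lemma. Its construction is a truncated, discrete form of the Skorokhod reflection map. The monotonicity calculation is modelled on the one used for that map, as in [19].

LEMMA 3. *Suppose that $Y$ contains a slow sequence which does not converge weakly. Then there is a bounded monotone map $h:X\to Y$, uniformly continuous on all of $X$, whose range has nonconvex closure.*

*Proof.* The given sequence $(u_n)$ is weakly Cauchy, so it has a weak\* limit, which we subtract. Since it is not weakly null, there is $\xi\in X^{**}\setminus X$ with $\langle\xi,u_n\rangle\to1$. Choose $e\ne0$ in $X$, and then $y_0,w\in Y$ with
$$\langle e,y_0\rangle=\langle\xi,w\rangle=1,\qquad\langle\xi,y_0\rangle=\langle e,w\rangle=0 .$$
For $n\ge1$ put
$$y_n=u_n-\langle e,u_n\rangle y_0+(1-\langle\xi,u_n\rangle)w .$$
This sequence is the image of $(u_n)$ under a continuous affine map, so it is slow. It is weak\* null, and it satisfies $\langle e,y_n\rangle=0$ and $\langle\xi,y_n\rangle=1$.

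For $x\in X$ and $n\ge0$ define
$$t_n=\langle x,y_n\rangle,\qquad m=\inf_{j\ge0}t_j,\qquad\rho_n=\min\{1,\ t_0-m,\ \dots,\ t_n-m\}.$$
Then $m\le0$, and $\rho_n$ decreases to $0$. The numbers $\lambda_n=\rho_{n-1}-\rho_n$, $n\ge1$, are nonnegative with sum $\rho_0\le1$. Put
$$g(x)=\sum_{n\ge1}\lambda_n(y_0-y_n),\qquad h(x)=g(x)+\varphi(t_0)y_0,$$
where $\varphi(s)=\min\{1,(s-1)^+\}$. The map $h$ is bounded. Its last term is monotone and Lipschitz, so monotonicity and uniform continuity need only be checked for $g$.

*Monotonicity.* The numbers $r_n=t_n-m-\rho_n$ are nonnegative. They satisfy $r_0(1-\rho_0)=0$, and $\lambda_nr_n=0$ for $n\ge1$. Use primes for a second point $x'$, and put
$$D_n=(\rho_0-\rho_n)-(\rho_0'-\rho_n').$$
Then $D_0=0$ and $D_n-D_{n-1}=\lambda_n-\lambda_n'$. Since $t_0-t_n=(\rho_0-\rho_n)+r_0-r_n$, we obtain
$$\begin{aligned}\langle x-x',g(x)-g(x')\rangle={}&\sum_{n\ge1}(D_n-D_{n-1})D_n+r_0(1-\rho_0')+r_0'(1-\rho_0)\\&+\sum_{n\ge1}(\lambda_nr_n'+\lambda_n'r_n).\end{aligned}$$
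The first sum is at least $\frac12\sum(D_n^2-D_{n-1}^2)\ge0$, and the other terms are nonnegative.

*Uniform continuity.* Let $\kappa=\sup_{n\ge0}\|y_n\|$ and $\varepsilon=4\kappa\|x-x'\|$. Then
$$|\rho_0-\rho_0'|\le\varepsilon,\qquad|D_n|\le\varepsilon,\qquad\sum_{n\ge1}|D_n-D_{n-1}|\le2,$$
and it suffices to estimate $\sum(D_n-D_{n-1})y_n$. Let $I_s=\{n:D_n>s\}$ for $s>0$, and $I_s=\{n:D_n<s\}$ for $s<0$. Let $k(s)$ be the number of maximal intervals of integers in $I_s$. Each begins with a crossing of the level $s$, so $\int k(s)\,ds\le2$. Also
$$\sum_{n\ge1}(D_n-D_{n-1})y_n=\int_{-\varepsilon}^{\varepsilon}\operatorname{sgn}(s)\sum_{n\ge1}\big(1_{I_s}(n)-1_{I_s}(n-1)\big)y_n\,ds .$$
Up to sign, the inner sum is a sum as in (1) with at most $k(s)$ pairs, together with at most one unpaired term. For each $\theta>0$, slowness bounds the left side of (1) by $\theta k+c_\theta$ for some constant $c_\theta$. Hence the integral has norm at most
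$$2\theta+2\varepsilon(c_\theta+\kappa),\tag{4}$$
which proves uniform continuity.

*The range.* We have $\langle\xi,h(x)\rangle=-\rho_0$ and $\langle e+\xi,h(x)\rangle=\varphi(t_0)$. If $\varphi(t_0)\ne0$, then $t_0>1$, and so $\rho_0=1$ because $m\le0$. The range therefore lies in the union of the two closed hyperplanes
$$\{y:\langle e+\xi,y\rangle=0\},\qquad\{y:\langle\xi,y\rangle=-1\}.$$
Now $h(0)=0$, while $e+\xi$ and $\xi$ take the values $1$ and $-1$ at $h(2e)$. The midpoint of $h(0)$ and $h(2e)$ lies in neither hyperplane. ∎

THEOREM 3. (Main Theorem) *For any Banach space $X$, the following are equivalent.*

(a) *Every slow sequence in $Y$ converges weakly.*

(b) *Every $f\in\mathcal U(X)$ satisfying* (G) *is weakly compact.*

(c) *Every such $f$ is of type* (D).

(d) *For every such $f$ and every nonempty bounded convex set $C\subset X$,*
$$\inf_{x\in C}\ \sup_{z\in C}\ \langle x-z,f(x)\rangle=0 .$$

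(e) *The range of every such $f$ has convex closure.*

*Proof.* Assume (a). By Lemma 2 and the Eberlein–Šmulian theorem, thin sets are relatively weakly compact. Theorem 1, applied to $f-f(0)$, now gives (b). Theorem 2 shows that (b) implies (c), and (D1) that (c) implies (e). Lemma 3 shows that (e) implies (a), since a bounded map satisfies (G).

To derive (d) from (b), let $\overline C$ be the weak\* closure of $C$ in $X^{**}$. By Lemma 1 and weak\* compactness, some $\xi\in\overline C$ satisfies $\langle x-\xi,f(x)\rangle\ge0$ for all $x\in C$. Since $C$ is $\tau$-dense in $\overline C$, Theorem 2 gives $\langle\zeta-\xi,\tilde f(\zeta)\rangle\ge0$ for all $\zeta\in\overline C$. Put $\zeta=\xi+s(z-\xi)$, divide by $s$, and let $s\downarrow0$. This yields $\langle z-\xi,\tilde f(\xi)\rangle\ge0$ for $z\in C$. If $x_\alpha\in C$ tends to $\xi$ for $\tau$, then
$$0\le\sup_{z\in C}\langle x_\alpha-z,f(x_\alpha)\rangle\le\langle x_\alpha-\xi,\tilde f(\xi)\rangle+\operatorname{diam}(C)\,\|f(x_\alpha)-\tilde f(\xi)\|\longrightarrow0 .$$

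Finally assume (d), and let $u=\sum\lambda_if(x_i)$ be a convex combination of values of $f$. Subtracting $u$ from $f$, we may suppose $u=0$. Put $\bar x=\sum\lambda_ix_i$ and $c=\sum\lambda_i\langle x_i,f(x_i)\rangle$. Averaging the monotonicity inequalities between $x$ and the $x_i$ gives
$$\langle x,f(x)\rangle\ge\langle\bar x,f(x)\rangle-c .$$
By (d) with $C=B_R$, some $x$ satisfies $\langle x,f(x)\rangle+R\|f(x)\|\le1$. For this $x$ we have $(R-\|\bar x\|)\|f(x)\|\le1+c$. Letting $R\to\infty$ shows that $0$ is in the closure of the range. This proves (e). ∎

**5. Generalizations of the main theorem.** Condition (G) served only to obtain weak compactness. Without it, Theorem 1 still shows under (a) that each $\Delta_R$ is relatively weakly compact, and this is often enough.

We recall the definition of *property* $(V^*)$ for $Y$ [15]. Consider the sequences $(\zeta_j)$ in $X^{**}$ such that $\sum|\langle\zeta_j,y\rangle|<\infty$ for every $y\in Y$. The property requires a bounded set $K\subset Y$ to be relatively weakly compact whenever all these sequences tend to zero uniformly on $K$. It implies that $Y$ is weakly sequentially complete.

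THEOREM 4. *Suppose either that*

(i) *$Y$ has property $(V^*)$, or that*

(ii) *$Y$ is weakly sequentially complete and $X$ contains no copy of $\ell^1$.*

*Then the conclusions* (b)–(e) *of Theorem 3 hold for every $f\in\mathcal U(X)$, with no growth condition.*

*Proof.* It suffices to prove weak compactness, and we may assume $f(0)=0$. Slow sequences are weakly Cauchy, so (a) holds in both cases. Hence $\Delta_R$ is relatively weakly compact.

(i) Suppose that $f(B_R)$ is not relatively weakly compact. Then there are a sequence $(\zeta_j)$ as above and $\varepsilon>0$ such that each function $\phi_j(x)=\langle\zeta_j,f(x)\rangle$ has $\sup_{B_R}|\phi_j|\ge\varepsilon$. The operator $y\mapsto(\langle\zeta_j,y\rangle)_j$ from $Y$ to $\ell^1$ is bounded. By Schur's theorem it carries $\Delta_R$ to a relatively compact set. Therefore
$$\eta_j=\sup_{d\in\Delta_R}|\langle\zeta_j,d\rangle|\longrightarrow0 ,$$
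and after passing to a subsequence we have $\sum\eta_j<\infty$.

Let $\check\phi_j\le\phi_j\le\hat\phi_j$ be the convex and concave envelopes of $\phi_j$ on $B_R$. The definition of $\eta_j$ gives
$$\hat\phi_j-\eta_j\le\phi_j\le\check\phi_j+\eta_j .$$
By the Hahn–Banach theorem, a continuous affine function lies between the two outer functions. It differs from $\phi_j$ by at most $\eta_j$. As $\phi_j(0)=0$, its linear part $w_j\in Y$ satisfies
$$|\phi_j(x)-\langle x,w_j\rangle|\le2\eta_j\qquad(x\in B_R).$$
Hence $\sum|\langle x,w_j\rangle|<\infty$ for all $x\in X$. By uniform boundedness, the series $\sum w_j$ is weakly unconditionally Cauchy. Since $Y$ contains no copy of $c_0$, the Bessaga–Pełczyński theorem gives $\|w_j\|\to0$. Then $\phi_j\to0$ uniformly on $B_R$, a contradiction.

(ii) Suppose again that $f(B_R)$ is not relatively weakly compact. Rosenthal's $\ell^1$ theorem, used in $Y$ and then in $X$, gives a weakly Cauchy sequence $(x_n)$ in $B_R$ with $(f(x_n))$ equivalent to the unit basis of $\ell^1$. By Mazur's theorem there are convex combinations
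$$a_j=\sum_{n\in N_j}\lambda_nx_{2n},\qquad b_j=\sum_{n\in N_j}\lambda_nx_{2n+1}$$
over disjoint finite sets $N_j$, with $\|a_j-b_j\|\to0$. The vectors $\sum_{n\in N_j}\lambda_n(f(x_{2n})-f(x_{2n+1}))$ are again equivalent to the unit basis of $\ell^1$. But they belong to $f(a_j)-f(b_j)+\Delta_R-\Delta_R$, and $\|f(a_j)-f(b_j)\|\to0$. So they have a weakly convergent subsequence, a contradiction. ∎

COROLLARY. *The conclusions* (b)–(e) *hold for every $f\in\mathcal U(X)$ if $X$ is $C(K)$, $L^\infty(\mu)$, $H^\infty$ or a $C^*$-algebra. If $X$ is a Banach lattice, each of them holds for every $f\in\mathcal U(X)$ if and only if $X$ has no complemented subspace isomorphic to $\ell^1$.*

*Proof.* Preduals of von Neumann algebras are L-summands in their biduals, and so have property $(V^*)$ [16]. This covers C\*-algebras. The space $H^\infty$ has Pełczyński's property (V) [5], so its dual has $(V^*)$ [15].

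A space $X$ has a complemented copy of $\ell^1$ exactly when $Y$ contains $c_0$ [8]. In that case the partial sums of the unit basis of $c_0$ are slow and not weakly convergent, so (a) fails. Conversely, a Banach lattice not containing $c_0$ has $(V^*)$ [18]. This proves the second assertion, which includes the real spaces $C(K)$ and $L^\infty(\mu)$. ∎

REMARK 1. Condition (a) is not detected by linear operators from $X$ to $Y$. For $2<p<\infty$, let $J_p$ be the James space of null sequences with finite norm
$$\|x\|=\sup_{n_1<\dots<n_k}\Big(\sum_{i<k}|x(n_{i+1})-x(n_i)|^p\Big)^{1/p}.$$
Every bounded linear operator $L:J_p\to J_p^*$ is compact. Otherwise there would be bounded block sequences $(x_j)$ and $(z_j)$ with $\langle z_j,Lx_j\rangle\ge1$. Averaging over signs would then give
$$k\le\mathbb E\Big\langle\sum_{j\le k}\sigma_jz_j,\ L\sum_{j\le k}\sigma_jx_j\Big\rangle=O(k^{2/p}),$$
which is false for large $k$.

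On the other hand, the coordinate functionals are weak\* null but not weakly null, and for them the left side of (1) is at most $k^{1-1/p}$. So Lemma 3 applies. Here $c_\theta=O(\theta^{1-p})$, and the choice $\theta=\varepsilon^{1/p}$ in (4) shows that $h$ is Hölder continuous with exponent $1/p$.

REMARK 2. Continuity cannot replace uniform continuity in Theorems 3 and 4. Carry out the construction of Lemma 3 on $X=c_0$, with $(u_n)$ the unit basis of $\ell^1$. This sequence is not slow, but only the proof of uniform continuity is lost. The map $h$ is still continuous, because the tails $\sum_{n>N}\lambda_n=\rho_N$ are uniformly Lipschitz in $x$ and decrease to zero.

REMARK 3. Weak compactness depends on $f$ being monotone on the whole space. On the product of the unit balls of $\ell^2$ and $c_0$, the convex-concave function $\sum x_n^2(1-z_n)$ gives the Lipschitz monotone map
$$(x,z)\mapsto\big((2x_n(1-z_n))_n,\ (x_n^2)_n\big)\in\ell^2\times\ell^1 .$$
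Its range is not relatively weakly compact.

REMARK 4. If the unit ball of $Y$ is thin, Lemma 2 shows that (a) is equivalent to reflexivity. This is the case when $X$ has nontrivial Rademacher type. It is also the case when some $f\in\mathcal U(X)$ is coercive, for (2) then gives $\|v\|=O(1/t)$. So in a nonreflexive space satisfying (a), coercivity has to be supplied by a second term, such as the duality map or a constraint. Such a term is allowed in the next section.

REMARK 5. Since $\ell^1$ has the Schur property, Theorem 4 shows that every $f\in\mathcal U(c_0)$ carries bounded sets to relatively compact sets. For derivatives of real functions, convex or not, this conclusion is due to Hájek [11].

**6. An application.** We return to the existence criterion of [14]. The operator $T$ below may be zero, or the subdifferential of any proper lower semicontinuous convex function.

THEOREM 5. *Let $f\in\mathcal U(X)$. Assume either that $X$ satisfies* (i) *or* (ii) *of Theorem 4, or that $X$ satisfies* (a) *and $f$ satisfies* (G). *Let $T$ be of type* (D), *and let $E$ be the graph of $f+T$. Then $E$ is maximal monotone of type* (D). *Its range has convex closure, and is dense in $Y$ if $E$ is coercive or has bounded domain.*

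*Suppose further that some $A\subset E$ satisfies the following conditions, with $\varepsilon,M>0$:*

(A1) *the convex hull of $\{y:(x,y)\in A\}$ contains the closed ball of radius $\varepsilon$ about $0$;*

(A2) *$\langle x,y\rangle\le M$ on $A$.*

*Then there is a bounded net $(x_\alpha,y_\alpha)$ in $E$ such that $\|y_\alpha\|\to0$ and $x_\alpha$ converges weak\* to a point of $X^{**}$ of norm at most $M/\varepsilon$.*

*Proof.* By Theorems 3 and 4, $f$ is of type (D), and by (D2) so is $E$. Convexity of the closure of the range, and density in the coercive case, follow from (D1). If the domain is bounded and $u\in Y$, apply Lemma 1 to the finite subsets of $E-(0,u)$. Weak\* compactness gives a pair $(\xi,u)$ related to $E$, so $u$ is in the closure of the range.

Now assume (A1) and (A2). For each finite $F\subset E$, let $x_F$ be given by Lemma 1. If $\|y\|\le\varepsilon$, write $y$ as a convex combination $\sum\lambda_iy_i$ with $(x_i,y_i)\in A$. Whenever $F$ contains these pairs,
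$$\langle x_F,y\rangle\le\sum\lambda_i\langle x_i,y_i\rangle\le M .$$
The same applies to $-y$. Take an ultrafilter containing the tails of the directed family of sets $F$. The formula $\langle\xi,y\rangle=\lim_F\langle x_F,y\rangle$ then defines $\xi\in X^{**}$ with $\|\xi\|\le M/\varepsilon$. The pair $(\xi,0)$ is related to $E$, and type (D) supplies the net. ∎

For example, let $X$ be a C\*-algebra, let $f\in\mathcal U(X)$, and let $T$ be the normal cone operator of a nonempty closed bounded convex set $C$. Then for a norm-dense set of $u\in Y$ there is an exact solution $x\in C$ of
$$\langle z-x,\ f(x)-u\rangle\ge0\qquad(z\in C).$$
For $f=0$ this is the Bishop–Phelps theorem on support functionals.
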